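# Farthest Addition Finds Short Central Cycles in Every Network

Claude

*Autonomous unpublished manuscript*

Farthest addition builds a circuit by repeatedly taking the node farthest from the circuit and inserting it beside its nearest circuit node, on the cheaper side. This paper shows that, whenever distances are symmetric and obey the triangle inequality, every circuit it builds has length at most an absolute constant times the weight of a minimum spanning tree on the same nodes. Farthest addition is therefore a constant-factor heuristic for the metric travelling salesman problem, where the standard analysis gives a logarithmic factor. A constant bound still holds if each node is only within a fixed factor of being farthest. It follows that one run of the heuristic approximates the whole trade-off between cycle length and eccentricity, within constant factors in both criteria. The constant obtained for length is very large.

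keywords: tour, cycle, centre, eccentricity, farthest addition, worst-case bound

## 1. INTRODUCTION

A mobile service needs a route that is short and that passes close to all its users. These aims conflict, and the planner seldom knows in advance how they should be balanced. It is then useful to have a sequence of routes, each obtained from the last by adding one stop, and each good in both respects.

There is a well-known way to choose the stops. If we always add the node farthest from those already chosen, the largest distance to a stop is at most twice the least possible for that number of stops [7, 8]. Length is the difficulty. The classical bound for inserting nodes in this order grows with the logarithm of their number [13]. Lamb [11] obtains a constant bound by maintaining a spanning tree and rearranging the circuit to follow it, but finds that the rearrangement is slow and usually gives longer circuits.

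This paper shows that a constant bound needs no rearrangement, and not even a search for the best position. It is enough to compare the two edges at the circuit node nearest to the new node. This is the farthest addition heuristic tested by Bentley [4]. The bound holds in every undirected network, from every starting node and however ties are broken.

Section 2 sets out the heuristic and Section 3 describes earlier work. Section 4 proves the bound on length, and Section 5 applies it to central cycle problems.

## 2. DEFINITIONS

Let $G$ be a complete graph on $n\geqslant2$ nodes whose edge lengths $d(u,v)$ are positive, symmetric and obey the triangle inequality. Any connected undirected network gives such a graph if we use shortest-path distances and identify nodes at distance zero.

The *weight* $w(H)$ of a subgraph $H$ is its total edge length, and $\mu(X)$ is the weight of a minimum spanning tree on the node set $X$. We put $\mu=\mu(V(G))$. We write $d(u,H)$ for the distance from $u$ to the nearest node of $H$. The *eccentricity* of a subgraph or node set $H$ is $e(H)=\max_u d(u,H)$. A *subtour* $S$ is a closed walk, and $l(S)$ is its length. A *circuit* is a subtour that repeats no node. We allow a loop of length zero and a pair of parallel edges as circuits.

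To *insert $v$ at $u$* into an edge $uy$ of a circuit, we move the end of that edge from $u$ to $v$ and add a new edge $uv$. We regard $vy$ as the same edge as $uy$. The *cost* of the insertion is $d(u,v)+d(v,y)-d(u,y)$.

For $\lambda\geqslant1$, *$\lambda$-farthest addition* is the heuristic of FIG. 1. All the choices it leaves open are arbitrary. *Farthest addition* is the case $\lambda=1$.

> Let $S_1$ be a loop at any node.
>
> For $i=1,\ldots,n-1$:
>
> 1. Choose a node $v$ with $d(v,S_i)\geqslant e(S_i)/\lambda$.
> 2. Let $u$, the *parent* of $v$, be a node of $S_i$ nearest to $v$.
> 3. Insert $v$ at $u$, into whichever edge at $u$ gives the smaller cost, to get $S_{i+1}$.

FIG. 1. The $\lambda$-farthest addition heuristic.

For $t>0$ let $N(t)$ be the node set of the first $S_i$ with $e(S_i)\leqslant t$. Every node is within $t$ of $N(t)$, and distinct nodes of $N(t)$ are more than $t/\lambda$ apart. Every node outside $N(t)$ is within $t$ of its parent.

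We need a way to say that the network looks locally like a line. Given $0<\varepsilon\leqslant1$, a node $c$ is *flat at scale $R$* if there is a real function $\varphi$ on $B=\{x:d(x,c)\leqslant10R\}$ with $\varphi(c)=0$ such that

- (F1) $|\varphi(x)-\varphi(y)|\leqslant d(x,y)\leqslant|\varphi(x)-\varphi(y)|+\varepsilon R$ for all $x,y\in B$;
- (F2) every closed subinterval of $[-9R,9R]$ of length $\varepsilon R$ contains a value of $\varphi$.

We call $\varphi$ a *chart* at $c$. Powers of two may have negative exponents.

## 3. BACKGROUND

Rosenkrantz, Stearns and Lewis [13] show that inserting the nodes in any order, each in its cheapest position, gives a tour at most $\lceil\log_2n\rceil+1$ times the shortest. They obtain the factor 2 for nearest insertion, cheapest insertion and nearest addition, but those orders give no comparable guarantee on eccentricity. Azar [1] and Bafna, Kalyanasundaram and Pruhs [3] show that some insertion orders lose a factor $\Omega(\log n/\log\log n)$ even in the plane.

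Bentley [4] and Johnson and McGeoch [9] study farthest addition experimentally. Each step costs at most twice the distance from the new node to its parent, so the argument of [13] gives it the ratio $O(\log n)$. I know of no better published bound, even in the plane. That argument cannot give more. On $2^k+1$ equally spaced points of a unit segment, starting from one end, the distances to parents sum to $1+k/2$.

Dyer and Frieze [7] and Gonzalez [8] prove the factor 2 for farthest selection in the $p$-centre problem. Lamb [11] brings the two criteria together. His modified insertion heuristic has factor 2 for length, which is much smaller than our constant, but it may split and rejoin the circuit at each step.

Our method is suggested by the analyst's travelling salesman theorem of Jones [10] and Okikiolu [12], by which a short curve in Euclidean space is nearly straight at most places and scales. Schul [14] gives a Hilbert space version, whose proof is completed by Badger and McCurdy [2]. Following Jones, he builds a short connected set by a modification of farthest insertion, charging the extra connections to places that are not straight. We borrow that way of charging. Lemma 1 below is a discrete relative of the estimates of David and Schul [5] in metric spaces and of [2] in Banach spaces. We prove it directly and use none of these results.

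## 4. BOUNDS ON FARTHEST ADDITION

This section proves the following result.

**Theorem 1** *For each $\lambda\geqslant1$ there is a constant $C_\lambda$, depending only on $\lambda$, such that on any finite metric every run of $\lambda$-farthest addition satisfies*
$$l(S_p)\leqslant C_\lambda\,\mu(V(S_p))\qquad(p=1,\ldots,n).$$

The proof has two parts. We show first that, in any network, the nodes that are not flat can be paid for by a spanning tree. We then show that where the network is flat the circuit follows the line, apart from defects that multiply more slowly than the scale shrinks.

**Lemma 1** *Let $\varepsilon\leqslant1$ be a power of two. For each power of two $R\leqslant\mu$, let $Z_R$ be a set of nodes that are pairwise at least $\varepsilon R$ apart and are not flat at scale $R$. Then $\sum_RR\,|Z_R|=O(\varepsilon^{-3}\mu)$, with an absolute implied constant.*

*Proof.* Let $G_\rho$ be the graph on $V(G)$ whose edges are those of length at most $\rho$, and let $k(\rho)$ be its number of components. A minimum spanning tree has exactly $k(\rho)-1$ edges longer than $\rho$. So, summing over powers of two,
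$$\sum_{\rho\leqslant\mu}\rho\,k(\rho)\leqslant4\mu.\tag{1}$$

A *$\rho$-skeleton* is a subgraph of $G_\rho$ with eccentricity at most $\rho$ and at most $k(\rho)$ components. Let $f(\rho)$ be the least weight of a $\rho$-skeleton. Put $L=2^{12}/\varepsilon$ and
$$\Delta(\rho)=f(\rho)-f(L\rho)+3L\rho\,k(\rho).$$
We claim that every subgraph $F'$ of $G_{L\rho}$ with $e(F')\leqslant L\rho$ and at most $k(\rho)$ components satisfies
$$w(F')\geqslant f(\rho)-\Delta(\rho).\tag{2}$$

Suppose $F'$ has more than $k(L\rho)$ components, and assign each node to a nearest node of $F'$. Two components of $F'$ are joined by a path of $G_{L\rho}$. Some edge of this path has its ends assigned to different components, which we can therefore join by at most three edges of $G_{L\rho}$. Fewer than $k(\rho)$ such steps produce an $L\rho$-skeleton. This proves (2).

Applying (2) to a least $\rho$-skeleton shows that $\Delta(\rho)\geqslant0$. Also $f$ is nonnegative and vanishes for small $\rho$, so $\sum_{\rho\leqslant\mu}(f(\rho)-f(L\rho))\leqslant0$. By (1),
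$$\sum_{\rho\leqslant\mu}\Delta(\rho)\leqslant12L\mu.\tag{3}$$

Now fix $R$. Put $\rho=\varepsilon R/8$, $s=11R$, $k=k(\rho)$ and $\Delta=\Delta(\rho)$. Let $F$ be a least $\rho$-skeleton, which is a forest. We shall modify $F$ in three separate ways. Each uses edges of length at most $39s$, leaves eccentricity at most $39s+\rho$, and leaves at most $k$ components. Since $L\rho=512R>40s$, (2) shows that each saves at most $\Delta$.

*Pieces.* Root each tree of $F$. While the tree has weight at least $s$, take a deepest node whose subtree has weight at least $s$. Each branch below this node weighs less than $s+\rho$. So we can remove some of these branches with total weight in $[s,3s]$. They form a *piece*, whose *top* is the chosen node. The top stays in the tree. What finally remains, possibly one node, is a *root piece*.

Order the pieces tree by tree, in reverse order of removal. A piece other than a root piece meets the earlier pieces only in its top. It is a *child* of the earliest piece containing that top. We call it a *leaf* if it has no child and a *link* if it has exactly one.

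Deleting all the leaves, but keeping their tops, saves at least $s$ for each. So there are at most $\Delta/s$ leaves, and at most $k+2\Delta/s$ pieces that are not links. The links form maximal chains, and each chain has a different non-link immediately below it.

A link $P$ is *inner* if its chain has at least six links above it and six below. Its *run* is the six links immediately above it. Its *window* is the thirteen consecutive links centred on it. At most $13(k+2\Delta/s)$ pieces are not inner.

*Bent pieces.* The window of an inner piece forms a tree $U$ of weight at most $39s$. It meets the other pieces only at the top $y_1$ of its highest link and the top $y_2$ of the child of its lowest link. Call the piece *bent* if $w(U)>d(y_1,y_2)+\rho$.

A window shares pieces with at most 24 others. So we can select at least $1/25$ of the bent pieces with no piece common to two of their windows. Replacing each selected window by its edge $y_1y_2$ saves more than $\rho$ for each. Hence at most $25\Delta/\rho$ pieces are bent.

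*Late pieces.* The distance between two pieces is the least distance between their nodes. Call an inner piece $P$ *late* if it is within $5s$ of an earlier piece $Q(P)$ that is not in its run.

For late pieces $P$ and $P'$, draw an arc from $P$ to $P'$ if the run of $P'$ contains $P$ or $Q(P)$. There are no loops. A piece lies in at most six runs, so the outdegrees are at most 12 and the underlying graph is 25-colourable. We can therefore select at least $1/25$ of the late pieces with no arc between them. Their runs have no piece in common, because if two runs overlap then one of the two late pieces is in the run of the other.

For each selected $P$, join $P$ to $Q(P)$ by an edge of length at most $5s$ and discard the run of $P$, keeping any node that belongs to a surviving piece. Both $P$ and $Q(P)$ survive. Every surviving piece other than a root piece is still attached to an earlier surviving piece, so there are at most $k$ components. We save at least $6s-5s$ for each selected piece. Hence at most $25\Delta/s$ pieces are late.

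*Crowded pieces.* Call an inner piece *crowded* if it is within $s$ of a piece outside its window, and choose one such piece as its *witness*. For each witness $Q$, form a group from $Q$ and the pieces it witnesses. A piece lies in at most two groups. Members of a group are within $s+3s+s=5s$ of each other.

Let $E$ be the earliest member of a group. A member that is inner and not late either is $E$ or has $E$ in its run. So there are at most seven such members, and they lie in each other's windows. The witness is outside the window of every other member, so some member is late or not inner. Thus at least $1/8$ of the members are late or not inner. The number of crowded pieces is therefore at most 16 times the number of pieces that are late or not inner.

Call a piece *exceptional* if it is not inner, is bent or is crowded. We have shown that $O(k+\Delta/\rho)$ pieces are exceptional.

*Charts.* For each node $x$ choose a nearest node $x'$ of $F$, so that $d(x,x')\leqslant\rho$. Suppose $c'$ lies in a piece $P$ that is not exceptional. We show that $c$ is flat. Take $U,y_1,y_2$ from the window of $P$ and put $\varphi(x)=d(y_1,x)-d(y_1,c)$. The first inequality of (F1) is the triangle inequality.

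There is a walk from $y_1$ to $y_2$ that uses the edges of the $y_1y_2$ path in $U$ once and the other edges of $U$ twice. Its length is at most $2w(U)-d(y_1,y_2)\leqslant d(y_1,y_2)+2\rho$. If it visits $u$ before $v$, then
$$d(y_1,u)+d(u,v)+d(v,y_2)\leqslant d(y_1,v)+d(v,y_2)+2\rho.$$
So $d(u,v)\leqslant|\varphi(u)-\varphi(v)|+2\rho$ for all nodes $u,v$ of $U$. Consequently
$$d(x,y)\leqslant|\varphi(x)-\varphi(y)|+6\rho\quad\text{whenever }x',y'\in V(U).\tag{4}$$
If $d(x,c)\leqslant10R$, then $d(x',c')\leqslant s$, and $x'$ lies in $U$ because $P$ is not crowded. This gives (F1).

The six links on either side of $P$ weigh at least $6s$. So $d(c,y_i)\leqslant w(U)-6s+\rho\leqslant d(y_1,y_2)-6s+2\rho$ for $i=1,2$. Hence $\varphi(y_1)<-9R$ and $\varphi(y_2)>9R$. Along the $y_1y_2$ path in $U$, $\varphi$ changes by at most $\rho$ at each step. By (4), the nodes of this path with $|\varphi|\leqslant9R$ are within $10R$ of $c$. This gives (F2).

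It follows that $c'$ lies in an exceptional piece for every $c\in Z_R$. These nodes $c'$ are pairwise at least $6\rho$ apart. A closed walk of length at most $6s$ covers a piece, so each piece contains at most $s/\rho$ of them. Thus $R|Z_R|=O(\varepsilon^{-2}(\rho k+\Delta))$. Summing with (1) and (3) proves the lemma. ∎

We now turn to the heuristic. Choose a positive integer $m$, and then a power of two $\varepsilon$, so that
$$g=10\lambda m,\qquad M=2^m\geqslant32g^2+8,\qquad\varepsilon\leqslant1/(100\lambda M).\tag{5}$$
These numbers depend only on $\lambda$. Scale distances so that $e(S_1)=1$, which makes $\mu\geqslant1$. For $j\geqslant0$ put $R_j=M^{-j}$ and $N_j=N(R_j)$, and let $T_j$ be the circuit the heuristic builds on $N_j$. *Stage $j$* consists of the insertions that turn $T_j$ into $T_{j+1}$.

An edge $xy$ of $T_j$ is *tight* if $0<d(x,y)\leqslant3R_j$ and no $z\in N_j$ has $\max\{d(x,z),d(z,y)\}<d(x,y)$. Otherwise it is *slack*. A node of $T_j$ is *good* if it is flat at scale $R_j$ and both its edges are tight. Otherwise it is *bad*.

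For $Y=N(t)$, the *$Y$-root* of $v$ is the first node of $Y$ in the sequence $v$, its parent, the parent of that, and so on. The *block* $K(a)$ of $a\in N_j$ consists of the nodes of $N_{j+1}$ whose $N_j$-root is $a$.

During stage $j$ we call the edges inherited from $T_j$ *external* and the new edges *internal*. An edge end moves only from a parent to its child, so it never leaves its block. At any time, the inserted nodes of a block form a path of internal edges, with an external edge at each end.

For the next three lemmas fix $j$, and put $R=R_j$, $r=R_{j+1}$ and $\delta=\varepsilon R\leqslant r/(100\lambda)$. Given a chart $\varphi$ at scale $R$ with domain $B$, its values on $N_{j+1}\cap B$ differ by more than $r/\lambda-\delta\geqslant99\delta$. The words *left*, *right*, *between* and *consecutive* refer to the order of these values. A node is *near* if it lies in $N_{j+1}\cap B$ and has $|\varphi|\leqslant5R$.

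**Lemma 2** *Let $\varphi$ be a chart at scale $R$, and let $Y=N(t)$ with $r\leqslant t\leqslant R$.*

*(a) For distinct $x,y,z\in N_{j+1}\cap B$, the node $z$ is between $x$ and $y$ if and only if $\max\{d(x,z),d(z,y)\}<d(x,y)$.*

*(b) Strictly on each side of a near node $x$ there is a node $y\in Y$ with $|\varphi(y)-\varphi(x)|\leqslant2t+\delta$.*

*(c) Suppose $v$ is inserted at $u$ in stage $j$, and $u,v\in B$. Then $u$ and $v$ are consecutive among the nodes inserted so far. If the two circuit neighbours of $u$ were in $B$ and on opposite sides of $u$, then $v$ is inserted into the edge on its own side.*

*(d) Let $u$ be the $Y$-root of $v\in N_{j+1}$. If $u$ or $v$ is near, then both are in $B$ and no node of $Y$ is strictly between them.*

*(e) For $i\in\{j,j+1\}$, an edge of $T_i$ with a near end is tight if and only if its ends are consecutive in $N_i\cap B$.*

*Proof.* (a) If $z$ is between $x$ and $y$, then (F1) gives $d(x,z),d(z,y)\leqslant d(x,y)-98\delta$. Otherwise $x$ or $y$ is the middle node, and the same inequality shows that $d(x,y)$ is not the largest of the three distances.

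(b) Take a closed interval of length $2t+\delta$ in $[-9R,9R]$. By (F2), some node has its value in the middle subinterval of length $\delta$. A node of $Y$ within $t$ of that node lies in $B$ and has its value in the interval. Apply this to intervals arbitrarily close to $\varphi(x)$ on either side.

(c) By (a), an earlier node between $u$ and $v$ would be nearer to $v$ than its parent is. This proves the first statement. For the second, the neighbour of $u$ on the side of $v$ must then lie beyond $v$. By (F1), insertion on that side costs at most $2\delta$. Insertion on the other side costs at least $2|\varphi(u)-\varphi(v)|-\delta>2\delta$.

(d) Follow the sequence of parents joining $v$ to $u$, starting from an end that is near. Its steps have length at most $R$, and only $u$ belongs to $Y$. A step from a node with $|\varphi|\leqslant8R$ ends in $B$, and by (c) it cannot pass over a node of $Y$. So the sequence stays in one closed interval between consecutive nodes of $Y$. By (b), $|\varphi|\leqslant7R+\delta$ on this interval, so the argument applies to every step.

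(e) Every node within $3R$ of a near node is in $B$. By (b), consecutive nodes of $N_i$, one of them near, are at distance at most $2R_i+2\delta\leqslant3R_i$. Now use (a). ∎

For a near node $a\in N_j$, write $a^-$ and $a^+$ for the nodes of $N_j$ immediately to its left and right. We record three consequences of Lemma 2.

First, if any node is flat at scale $R$, then $|N_j|\geqslant3$ by (b).

Second, $K(a)$ lies strictly between $a^-$ and $a^+$, by (d). If $a$ and $a^+$ are both near, every node of $N_{j+1}$ between them is in $K(a)$ or $K(a^+)$. By (c) and induction, all of $K(a)$ is then to the left of all of $K(a^+)$.

Third,
$$\text{a block containing a node flat at scale }R\text{ has at most }5\lambda M\text{ nodes.}\tag{6}$$
For, in a chart at that node, the root of the block is near by (b) and (d). The values of the block therefore lie in an interval of length $4R+2\delta$, and they are at least $0.99r/\lambda$ apart.

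**Lemma 3** *In $T_{j+1}$, the internal edges of the block of a good node of $T_j$ are tight. So is every external edge whose ends in $T_j$ were both good.*

*Proof.* Use a chart at a good node $a$, and let $b\in\{a^-,a,a^+\}$ be good. By Lemma 2(e), its neighbours in $T_j$ are $b^-$ and $b^+$. These are near, so their blocks lie in $B$, to the left and right of $K(b)$.

We claim that throughout the stage the circuit passes from $K(b^-)$ through the inserted nodes of $K(b)$, from left to right, and on to $K(b^+)$. This holds at the start. While it holds, each inserted node of $K(b)$ has its circuit neighbours in $B$ and on opposite sides. So Lemma 2(c) shows that an insertion at such a node preserves the claim. An insertion in another block only moves an edge end within that block, and also preserves it.

At the end of the stage, therefore, the internal edges of $K(a)$ join consecutive nodes of $N_{j+1}$. If $a^+$ is good, the external edge between the two blocks joins the rightmost node of $K(a)$ to the leftmost node of $K(a^+)$, and these are consecutive. The same holds for $a^-$. Lemma 2(e) completes the proof. ∎

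The next lemma assumes nothing about where the external edges lead.

**Lemma 4** *If $a\in N_j$ is flat at scale $R$, at most $8g^2$ internal edges of $K(a)$ are slack in $T_{j+1}$.*

*Proof.* Use a chart at $a$. At any time, call a node of $K(a)$ with two internal edges *straight* if they lead to opposite sides, and a *turn* otherwise. Place a token on each turn and on each of the two external edge ends in the block.

Consider the insertion of $v$ at $u\in K(a)$ into an edge $uy$. If this edge is internal, then $u$ and $v$ are on the same side of $y$ by Lemma 2(c), so the type of $y$ does not change. There are three cases for $u$.

- If $u$ is straight, then Lemma 2(c) shows that $u$ and $v$ are both straight afterwards.
- If $u$ is a turn and $v$ is on the side of its two edges, then $u$ remains a turn and $v$ is straight. If $v$ is on the other side, then $u$ becomes straight and $v$ is a turn, and we move the token to $v$.
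- If $u$ holds an external end, then $u$ or $v$ holds it afterwards. So at most one new turn, and one new token, is created.

Tokens thus move only from a parent to the child just inserted.

We show that at most $g$ insertions are made at the current holder of any one token. Divide the stage into $m$ parts, leading from $N(t)$ to $N(t/2)$ for $t=R,R/2,\ldots,2r$. The nodes inserted at the token during one part have the same $N(t)$-root. This root lies in $K(a)$ and so is near. By Lemma 2(b) and (d), their values lie in an interval of length $4t+2\delta$. These values differ by at least $t/(2\lambda)-\delta$, and $\delta\leqslant t/(200\lambda)$. So there are at most $10\lambda$ such nodes in each part, and at most $g$ in all.

Only insertions at the two external tokens create new tokens. Hence there are at most $2+2g$ tokens, and at most $g(2+2g)\leqslant4g^2$ insertions are made at nodes that are not straight.

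Say that an internal edge of $K(a)$ *skips* if an inserted node lies between its ends. Insertions in other blocks cannot make it skip. When $v$ is inserted at $u\in K(a)$, these two nodes are consecutive. So the new edge does not skip, and only the two edges previously at $u$ can begin to skip. If $u$ is straight, neither does: the edge on the side of $v$ is shortened to end at $v$, and the other lies on the opposite side.

So at most $8g^2$ edges skip at the end of the stage. The other internal edges are tight by Lemma 2(e). ∎

*Proof of Theorem 1.* The circuits $S_1,\ldots,S_p$ form a valid run of the heuristic on the nodes of $S_p$ alone. So it is enough to treat $p=n$.

Let $I_j$ be the number of nodes of $N_{j+1}$ that are not flat at scale $R_j$. These are more than $\varepsilon R_j$ apart, so Lemma 1 gives
$$\sum_{j\geqslant0}R_jI_j=O(\varepsilon^{-3}\mu).\tag{7}$$
By (6), a block of stage $j$ either has at most $5\lambda M$ nodes or has no flat node. So the blocks whose roots are not flat contain at most $5\lambda MI_j$ nodes altogether.

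Let $b_j$ be the number of bad nodes of $T_j$. By Lemmas 3 and 4, $T_{j+1}$ has at most $2b_j$ slack external edges and at most $8g^2b_j+5\lambda MI_j$ slack internal edges. A bad node of $T_{j+1}$ is an end of a slack edge or is counted by $I_{j+1}$. Hence
$$b_{j+1}\leqslant(16g^2+4)b_j+10\lambda MI_j+I_{j+1}.$$
Multiplying by $R_{j+1}=R_j/M$ and using (5),
$$R_{j+1}b_{j+1}\leqslant\tfrac12R_jb_j+10\lambda R_jI_j+R_{j+1}I_{j+1}.$$
We have $R_0b_0\leqslant1\leqslant\mu$, and $\sum_jR_jb_j$ is finite because $b_j\leqslant n$. Therefore
$$\sum_{j\geqslant0}R_jb_j\leqslant2\mu+22\lambda\sum_{j\geqslant0}R_jI_j.\tag{8}$$

Now let $\Lambda_j$ be the total length of the slack edges of $T_j$. During stage $j$, mark the external edges that have a bad end in $T_j$ and the internal edges of the blocks of bad nodes. By Lemma 3, every slack edge of $T_{j+1}$ is marked.

At the start of the stage there are at most $2b_j$ marked edges, and their total length is at most $\Lambda_j+6R_jb_j$. An insertion lengthens one edge by at most $R_j$ and adds one edge of length at most $R_j$. It affects the marked edges only if it takes place in the block of a bad node, or of a good node next to a bad node in $T_j$. At most $3b_j$ of these blocks have flat roots, so there are at most $5\lambda M(3b_j+I_j)$ such insertions. Thus
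$$\Lambda_{j+1}\leqslant\Lambda_j+6R_jb_j+10\lambda MR_j(3b_j+I_j).\tag{9}$$

Finally, $\Lambda_0=0$. Once $3R_j$ is less than the least distance in $G$, we have $T_j=S_n$ and every edge is slack, so $\Lambda_j=l(S_n)$. Summing (9) and applying (7) and (8) gives $l(S_n)=O(\lambda^2M\varepsilon^{-3}\mu)$, as required. ∎

The heuristic is as fast as the selection of nodes alone. Given a distance matrix, we keep the nearest circuit node of every node and update this in time $O(n)$ per step, as in [7]. Choosing the edge and changing the circuit then take constant time. So we find $S_1,\ldots,S_p$ in time $O(np)$.

## 5. CONSEQUENCES FOR CENTRAL CYCLES

Theorem 1 compares $S_p$ with a spanning tree on its own nodes. We can also compare it with subtours that use different nodes. The step between the two is a familiar packing argument for tours with neighbourhoods (compare [6]).

**Theorem 2** *Let $S_1,\ldots,S_n$ be built by farthest addition on a finite metric, and let $C=C_1$.*

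*(a) For every $p$, $e(S_p)$ is at most twice the least eccentricity of a set of $p$ nodes, and $l(S_p)$ is at most $C$ times the length of a shortest subtour through $V(S_p)$.*

*(b) Let $S$ be any subtour and let $\eta>0$. If $p$ is the least index with $e(S_p)\leqslant(2+\eta)e(S)$, then $p\leqslant|V(S)|$ and $l(S_p)\leqslant C(1+2/\eta)\,l(S)$.*

*Proof.* (a) The bound on eccentricity is that of [7, 8]. Any subtour through $V(S_p)$ has length at least $\mu(V(S_p))$, so Theorem 1 gives the bound on length.

(b) The case $p=1$ is trivial. Otherwise the nodes of $S_p$ are pairwise at least $e(S_{p-1})>(2+\eta)e(S)$ apart. Assign each to a nearest node of $S$. The assigned nodes are more than $\eta\,e(S)$ apart, so they are distinct and $p\leqslant|V(S)|$.

Shortcut $S$ to a circuit on the assigned nodes. This shows that $p\,\eta\,e(S)\leqslant l(S)$. Adding a return trip to each node of $S_p$ gives a subtour through $V(S_p)$ of length at most $l(S)+2p\,e(S)\leqslant(1+2/\eta)l(S)$. Now apply (a). ∎

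In particular, suppose $e^*$ is the least eccentricity of a subtour of length at most $\ell$. Then the last $S_p$ of length at most $C(1+2/\eta)\ell$ has eccentricity at most $(2+\eta)e^*$. One sequence of circuits serves every $\ell$ and $\eta$.

## 6. DISCUSSION

Farthest selection is normally used in central cycle problems because it controls eccentricity. Combined with addition, it also controls length. It keeps every token in Lemma 4 within a few steps of where it was at each scale. So while the scale shrinks by a factor $M$, one defect in a flat region produces only $O(\log^2M)$ others.

The proof depends on joining each new node to its nearest predecessor, because this ensures that exactly two edge ends lead out of each block. It makes no claim about farthest insertion, which may put a node into an edge with both ends far away.

The constant is much too large to predict performance in practice, and I have not tried to reduce it. Finding the true worst-case ratio of farthest addition, or a bound close to it, seems to need a different argument.
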